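\documentclass[11pt, letterpaper, onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\PPhi}{\mathbf{\Phi}}
\newcommand{\DDelta}{\mathbf{\Delta}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\LTV}{\mathcal{L}_{TV}}

\title{{\LARGE \bf Robust Constraint Satisfaction in System Level\\
Model Predictive Control via One Scalar Recursion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We study finite-horizon constrained control of a linear time-varying (LTV)
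system whose disturbances are bounded in the $\ell_\infty$ norm and whose causal
model errors, possibly with memory, are bounded in the induced norm. Chen, Wang,
Morari, Preciado and Matni used System Level Synthesis (SLS) to derive a convex
program whose feasible points all yield controllers that robustly satisfy the
constraints. Their proof expands the closed loop as a linear fractional
transformation and estimates two error terms by two different methods, one of
them a scaled small gain argument. We give an elementary proof of the same
theorem, with the same hypotheses and constants. A single gain turns out to be
controlled by both of the relevant constraints of the program, so that one scalar
recursion bounds the whole error. The proof invokes no theorem from SLS or from
robust control. An example shows that the bound from the recursion can be
attained.
\end{abstract}

\section{Introduction}

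Model predictive control (MPC) enforces state and input constraints by planning
over a finite horizon. When the plant is uncertain, the plan must be a feedback
policy that is safe for every admissible disturbance and model error. For additive
disturbances alone, the search over affine policies can be made
convex~\cite{goulart}. Model errors are harder, since their effect depends on the
trajectory that they perturb. They can be handled with tubes~\cite{langson}, or
with System Level Synthesis (SLS)~\cite{anderson}, which takes the closed-loop
maps as the design variables.

Dean et al.~\cite{dean} gave an SLS constraint tightening for uncertain models,
justified by a geometric series bound. Chen, Wang, Morari, Preciado and
Matni~\cite{chen} obtained a finer, finite-horizon tightening that distinguishes
the known initial state from the unknown disturbances. Their program has three
hyperparameters $(\tau,\gamma,\beta)$, and their main
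result~\cite[Theorem~4]{chen} says that each of its feasible points gives a safe
controller. The proof has two branches. A matrix power series, governed by
$\tau$ and $\gamma$, handles the initial state. A robust performance argument in
the style of Khammash and Pearson~\cite{khammash}, governed by $\beta$, handles
the disturbances. Matni and Sarma~\cite{matni} derive the infinite-horizon form of
the latter condition from the same theory.

Another line of work absorbs the model error into a \emph{lumped disturbance}.
This signal may be bounded offline, as in~\cite{bujarbaruah}, or by decision
variables, as in the later SLS methods~\cite{chen2021,chen2024,sieber}. These
papers certify programs other than that of~\cite{chen}. Closest to our argument is
the work of Ho and Doyle~\cite[Section~VI]{ho}, who bound the effective disturbance
of an SLS controller by a scalar recursion involving its past maximum. We borrow
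both the lumping and this type of recursion. What we add is the observation that
the constraints on $\tau$ and on $\beta$ bound one and the same gain, so that the
two branches of the proof collapse into one. We know of no earlier proof of the
theorem along these lines. Our contributions are the following:
\begin{enumerate}
\item We prove \cite[Theorem~4]{chen} in full, for any finite horizon, any
$\tau,\gamma,\beta>0$, and $\ell_\infty$-bounded disturbances and causal model
errors with memory. The proof uses only elementary norm inequalities and one
induction.
\item We give an example in which our estimate of the closed-loop trajectory is
exact, and identify the slack that the program adds to it.
\end{enumerate}
Table~\ref{table:compare} sets the two proofs side by side.

\begin{table}[ht]
\centering
\footnotesize
\caption{Ingredients of the two proofs}
\label{table:compare}
\begin{tabular}{l|l|l}
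\toprule
Task & Proof in \cite{chen} & This paper \\ \midrule
Describing the closed loop & Robust SLS theorem, Woodbury identity
 & One substitution \\ \midrule
Bounding the error & Disturbances: stability--performance equivalence,
 & One scalar recursion \\
 & \quad optimized diagonal scaling, small gain theorem & \quad for both terms \\
 & Initial state: nilpotent matrix series, & \\
 & \quad weighted block factorization & \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:formulation} poses the control problem, and
Section~\ref{sec:sls} defines the controller. The theorem appears in
Section~\ref{sec:main}, followed by the example and a comparison of methods in
Section~\ref{sec:example} and closing comments in Section~\ref{sec:conclusion}.
The Appendix contains the entire proof.

\textbf{Notation}: For a column vector, $\norm{\cdot}$ is the $\ell_\infty$ norm.
For a matrix it is the induced norm, that is, the largest absolute row sum; in
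particular, it is the $\ell_1$ norm for a matrix with one row. The vector
$x_{0:t}$ stacks $x_0,\dots,x_t$, and $\xx=x_{0:T}$, $\uu=u_{0:T}$. We write
$\LTV$ for the block-lower-triangular (causal) matrices with blocks indexed by
$0,\dots,T$, and $Z$ for the one-step delay. For $r\ge0$ we put
\[
S_0(r)=0,\qquad S_t(r)=1+r+\dots+r^{t-1}\quad(t\ge1).
\]
Thus $S_t(r)$ is nonnegative and nondecreasing in $r$, and $(1-r)S_t(r)=1-r^t$.

\section{Problem Formulation}
\label{sec:formulation}

Fix a horizon $T\ge1$ and an initial state $x_0$. The states $x_t\in\mathbb{R}^n$
and inputs $u_t\in\mathbb{R}^m$ obey
\begin{equation}\label{eq:dynamics}
x_{t+1}=\hat A_tx_t+\hat B_tu_t+v_t,\qquad
v_t=w_t+(\DDelta_A\xx)_t+(\DDelta_B\uu)_t,\qquad 0\le t<T.
\end{equation}
The nominal matrices $\hat A_t,\hat B_t$ are known, and $v_t$ is the lumped
disturbance. For given $\sigma_w,\epsilon_A,\epsilon_B\ge0$, we call the
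disturbances $w_t$ and the model errors $\DDelta_A,\DDelta_B\in\LTV$
\emph{admissible} if
\[
\norm{w_t}\le\sigma_w,\qquad \norm{\DDelta_A}\le\epsilon_A,\qquad
\norm{\DDelta_B}\le\epsilon_B .
\]
Because the model errors are causal, admissibility implies
\begin{equation}\label{eq:lumped}
\norm{v_t}\le\sigma_w+\epsilon_A\norm{x_{0:t}}+\epsilon_B\norm{u_{0:t}},
\qquad 0\le t<T.
\end{equation}

\begin{problem}\label{prob:safe}
Given finitely many vectors $F_j$ and scalars $b_j$, find a controller
$\uu=\KK\xx$ with $\KK\in\LTV$ such that, for all admissible disturbances and model
errors, the trajectory of~\eqref{eq:dynamics} satisfies
\begin{equation}\label{eq:constraints}
F_j^\top\begin{bmatrix}\xx\\ \uu\end{bmatrix}\le b_j\qquad\text{for all }j.
\end{equation}
\end{problem}

\begin{remark}
The polytopic state, input and terminal constraints of~\cite{chen} take the
form~\eqref{eq:constraints} once they are listed over the horizon. We assume no
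structure on the $F_j$.
\end{remark}

\section{System Level Synthesis}
\label{sec:sls}

We need only the definition of an SLS controller~\cite{anderson}. Let
$\hA=\operatorname{blkdiag}(\hat A_0,\dots,\hat A_{T-1},0)$, and define $\hB$
likewise. A \emph{nominal system response} is a pair $\PPhi_x,\PPhi_u\in\LTV$ with
\begin{equation}\label{eq:affine}
(I-Z\hA)\PPhi_x-Z\hB\PPhi_u=I.
\end{equation}
The matrix $\PPhi_x=I+Z(\hA\PPhi_x+\hB\PPhi_u)$ is then lower triangular with unit
diagonal, so $\KK=\PPhi_u\PPhi_x^{-1}$ exists and is causal. With this controller,
\eqref{eq:dynamics} determines the trajectory one step at a time. We separate the
first block column, which multiplies $x_0$, from the remaining $T$ block columns:
\[
\PPhi=\begin{bmatrix}\PPhi_x\\ \PPhi_u\end{bmatrix}
=\begin{bmatrix}\PPhi^0&\PPhi^w\end{bmatrix}
=\begin{bmatrix}\PPhi_x^0&\PPhi_x^w\\ \PPhi_u^0&\PPhi_u^w\end{bmatrix}.
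\]

\section{Robust Constraint Satisfaction with Model Uncertainty}
\label{sec:main}

\subsection{The Convex Program}

The program of Chen et al.\ minimizes a nominal quadratic cost subject
to~\eqref{eq:affine} and the inequalities~\eqref{eq:program} below. Their theorem
covers every feasible point, so the cost plays no role. We write $S_T(\tau)$ for
their factor $(1-\tau^T)/(1-\tau)$, which also gives it a meaning at $\tau=1$.

\begin{thm}[{Chen et al.~\cite[Theorem~4]{chen}}]\label{thm:main}
Let $\tau,\gamma,\beta>0$ and $\epsilon=\epsilon_A+\epsilon_B$. Let
$\PPhi_x,\PPhi_u\in\LTV$ satisfy~\eqref{eq:affine}, put
$a_j=\norm{F_j^\top\PPhi^w}$, and suppose that
\begin{subequations}\label{eq:program}
\begin{align}
F_j^\top\PPhi^0x_0+a_jS_T(\tau)\gamma+\beta\sigma_w&\le b_j
 \quad\text{for all }j,\label{c:safety}\\
a_j+\beta\epsilon\norm{\PPhi^w}&\le\beta\quad\text{for all }j,\label{c:beta}\\
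\left\lVert\begin{bmatrix}\epsilon_A\PPhi_x^w\\ \epsilon_B\PPhi_u^w\end{bmatrix}
 \right\rVert&\le\tau/2,\label{c:tau}\\
\left\lVert\begin{bmatrix}\epsilon_A\PPhi_x^0\\ \epsilon_B\PPhi_u^0\end{bmatrix}
 x_0\right\rVert&\le\gamma/2.\label{c:gamma}
\end{align}
\end{subequations}
Then $\KK=\PPhi_u\PPhi_x^{-1}$ solves Problem~\ref{prob:safe}.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Upper Bound through a Common Gain}

The proof is organized around the number
\begin{equation}\label{eq:rho}
\rho=\epsilon_A\norm{\PPhi_x^w}+\epsilon_B\norm{\PPhi_u^w},
\end{equation}
which bounds how strongly past lumped disturbances feed into the next one. Over
$T$ steps, the lumped disturbance grows to at most $(\gamma+\sigma_w)S_T(\rho)$.
It therefore shifts the $j$-th constraint by at most
$a_jS_T(\rho)(\gamma+\sigma_w)$. The coefficients of $\gamma$ and $\sigma_w$
in~\eqref{c:safety} look unrelated, but both are upper bounds for the same
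quantity $a_jS_T(\rho)$, the first by~\eqref{c:tau} and the second
by~\eqref{c:beta}.

\begin{remark}\label{rem:nonlinear}
The uncertainty enters the proof only through~\eqref{eq:lumped}. The conclusion
thus also holds for nonlinear causal model errors that satisfy this inequality.
\end{remark}

\section{Numerical Example}
\label{sec:example}

\subsection{An example attaining the bound}

Fix $0<r<1$. Take $n=1$, $m=2$, $\hat A_t=1$, $\hat B_t=[\,1\ \ 0\,]$,
$\epsilon_A=\epsilon_B=r/2$ and $x_0=1$, and impose
\[
|x_t|\le c,\qquad \norm{u_t}\le c,\qquad\text{where}\quad
c=1+rS_T(r)+\frac{\sigma_w}{1-r}.
\]
Without model error, the controller $u_t=(x_0-x_t,\ x_t)^\top$ produces
$u_0=(0,\ x_0)^\top$, $x_{t+1}=x_0+w_t$ and $u_{t+1}=(-w_t,\ x_0+w_t)^\top$.
Its nominal response therefore has
$\norm{\PPhi_x^0}=\norm{\PPhi_u^0}=\norm{\PPhi_x^w}=\norm{\PPhi_u^w}=1$. Hence
$\rho=r$, and \eqref{eq:program} holds with $\tau=\gamma=r$ and $\beta=1/(1-r)$.

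Now let $w_t=\sigma_w$, $(\DDelta_A\xx)_t=(r/2)x_t$ and
$(\DDelta_B\uu)_t=[\,0\ \ r/2\,]u_t$. Then $x_{t+1}=1+\sigma_w+rx_t$, so
\[
x_T=1+(\gamma+\sigma_w)S_T(\rho)=c-\beta\rho^T\sigma_w .
\]
For the constraint $x_T\le c$, which has $a_j=1$, the shift
$a_jS_T(\rho)(\gamma+\sigma_w)$ is attained. The remaining margin is precisely the
term $\beta\rho^T\sigma_w$ discarded at the end of the proof. For $r=0.5$,
$\sigma_w=0.1$ and $T=3$, the states are $1,\ 1.6,\ 1.9,\ 2.05$, while $c=2.075$.

\subsection{Comparison of methods}

\textbf{The original proof:} In~\cite{chen}, the disturbance term is bounded
through a robust performance theorem (Theorem~3 there). That theorem rests on a
quoted equivalence (Proposition~1 there) between robust performance of a causal
system $\mathbf{M}$ and invertibility of $I-\mathbf{M}\widetilde{\DDelta}$ for all
strictly causal two-block contractions $\widetilde{\DDelta}$. On a finite horizon
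this equivalence needs amending: $\mathbf{M}\widetilde{\DDelta}$ is nilpotent, so
the inverse exists however large $\mathbf{M}$ is. Our proof has no such step, and
confirms that the main theorem is correct as stated.

\textbf{Earlier elementary bounds:} The estimate of Dean et
al.~\cite[Theorem~2.2]{dean} requires $\tau<1$ and involves
$\max(\sigma_w,\norm{x_0})$. That of Ho and Doyle~\cite[Theorem~VI.1]{ho} treats
memoryless model errors and also involves $\norm{x_0}$. Neither gives
\eqref{c:safety}, where the error due to $x_0$ is measured by $\gamma$ alone. One
could shorten the proof in~\cite{chen} by using a series bound as in~\cite{dean}
for the disturbance term. That would still leave an operator inverse to expand and
two terms to estimate, both of which the common gain~\eqref{eq:rho} and the
recursion avoid.

\textbf{Later SLS formulations:} The methods
of~\cite{chen2021,chen2024,sieber} add a disturbance filter to the decision
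variables, alter~\eqref{eq:affine} accordingly, and impose conditions at each time
step. To deduce Theorem~\ref{thm:main} in that framework, one would have to
construct a filter from~\eqref{eq:program} and verify those conditions. Our
argument works directly with~\eqref{eq:program}.

\section{Conclusion}
\label{sec:conclusion}

We proved the constraint satisfaction theorem of Chen et al.\ by following the
size of the lumped disturbance through one scalar recursion. Both tightening terms
of their program arise from the same geometric sum. Like the original theorem, the
result concerns a single finite-horizon problem, and says nothing about recursive
feasibility or stability in receding horizon.

\appendices
\section{}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix admissible disturbances and model errors. Let $(\xx,\uu)$ be the closed-loop
trajectory, let $\vv=v_{0:T-1}$, and let $\rho$ be as in~\eqref{eq:rho}.

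\textbf{The trajectory}: Put $\eeta=\PPhi_x^{-1}\xx$, so that $\xx=\PPhi_x\eeta$
and $\uu=\PPhi_u\eeta$. Applying~\eqref{eq:affine} to $\eeta$ gives
$\eeta=\xx-Z\hA\xx-Z\hB\uu$. By~\eqref{eq:dynamics}, the blocks of this vector are
$x_0,v_0,\dots,v_{T-1}$. Hence
\begin{equation}\label{eq:trajectory}
\begin{bmatrix}\xx\\ \uu\end{bmatrix}=\PPhi^0x_0+\PPhi^w\vv .
\end{equation}

\textbf{Bounding $\vv$}: Let $\mu_0=0$ and $\mu_t=\max_{s<t}\norm{v_s}$ for
$1\le t\le T$. As $\PPhi_x$ and $\PPhi_u$ are causal, the rows
of~\eqref{eq:trajectory} up to time $t$ involve only those $v_s$ with $s<t$. Thus
\[
\norm{x_{0:t}}\le\norm{\PPhi_x^0x_0}+\norm{\PPhi_x^w}\mu_t,\qquad
\norm{u_{0:t}}\le\norm{\PPhi_u^0x_0}+\norm{\PPhi_u^w}\mu_t .
\]
By~\eqref{c:gamma}, each of $\epsilon_A\norm{\PPhi_x^0x_0}$ and
$\epsilon_B\norm{\PPhi_u^0x_0}$ is at most $\gamma/2$, so \eqref{eq:lumped} yields
$\norm{v_t}\le\gamma+\sigma_w+\rho\mu_t$. The right side is nondecreasing in $t$,
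and therefore
\[
\mu_{t+1}\le\gamma+\sigma_w+\rho\mu_t,\qquad 0\le t<T.
\]
By induction, $\norm{\vv}=\mu_T\le(\gamma+\sigma_w)S_T(\rho)$.

\textbf{Checking the constraints}: By~\eqref{c:tau}, each summand of $\rho$ is at
most $\tau/2$, so $\rho\le\tau$. Also $\rho\le\epsilon\norm{\PPhi^w}$, so
\eqref{c:beta} gives $a_j\le\beta(1-\rho)$. Using~\eqref{eq:trajectory}, we obtain
for every $j$
\begin{align*}
F_j^\top\begin{bmatrix}\xx\\ \uu\end{bmatrix}
&\le F_j^\top\PPhi^0x_0+a_jS_T(\rho)\gamma+a_jS_T(\rho)\sigma_w\\
&\le F_j^\top\PPhi^0x_0+a_jS_T(\tau)\gamma+\beta(1-\rho^T)\sigma_w\;\le\;b_j ,
\end{align*}
where the last inequality follows from~\eqref{c:safety} and $\rho\ge0$.
\end{proof}

\end{document}
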